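# GENERIC STALLING OF EXACT SEQUENTIAL QUADRATIC PROGRAMMING WITH NORMAL BOUNDARY UPDATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact, infinite dimensional algorithm behind the adaptive shape optimization method of Morin, Nochetto, Pauletti and Verani. The shape is a closed curve in a planar Stokes flow, and the cost is drag or dissipation, with optional perimeter and area terms. Each iteration moves the curve along its normal according to the Laplace–Beltrami gradient, by a displacement with Lipschitz constant at most a fixed $\vartheta<1$. We prove that, for an open and dense set of $C^\infty$ initial curves and for the usual line searches, the stepsizes are summable, the curvature blows up, and the iterates converge to a shape that is not stationary. The initial curves that allow arbitrarily little progress after iteration $N$ are dense in $C^{N+1}$, and this order is optimal. Smoothing the vector gradient instead of its normal component removes the obstruction.

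**Mathematics Subject Classification.** 49Q10, 49M05, 65K10.

**Keywords and phrases.** Shape optimization, line search, loss of derivatives, Stokes flow.

## 1. Shape optimization by normal updates

Morin, Nochetto, Pauletti and Verani [11] build their adaptive method `ASQP` as an inexact version of an ideal algorithm, ∞-`SQP`, in which every equation is solved exactly. They distinguish corners that belong to the optimal shape from corners caused by insufficient resolution. They do not prove convergence. The natural next step would be to prove it for ∞-`SQP`, at least near a smooth minimizer, and then to treat `ASQP` as a perturbation. We show that, for normal updates in the setting below, the exact algorithm generically fails.

**The problem.** Let $D\subset\mathbb R^2=\mathbb C$ be a bounded, simply connected Lipschitz domain. Its boundary is split into $\Gamma_d$ and $\Gamma_{\rm out}$, each a nonempty finite union of arcs. A *curve* is a clockwise $C^1$ embedding $X:\mathbb T=\mathbb R/2\pi\mathbb Z\to D$, and $\mathcal C^n$ is the set of curves of class $C^n$. We write $\Gamma=X(\mathbb T)$, let $\Omega$ be the part of $D$ outside $\Gamma$, and set
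$$\ell=|X'|,\qquad \tau=X'/\ell=e^{i\theta},\qquad \nu=-i\tau,\qquad \partial_s=\ell^{-1}\partial_t,\qquad \kappa=\partial_s\theta .$$
Thus $\nu$ points out of $\Omega$. Functions on $\Gamma$ are identified with functions on $\mathbb T$.

Let $\mathbf E(\mathbf u)$ be the symmetric gradient and $\mathbf T(\mathbf u,p)=2\mathbf E(\mathbf u)-p\mathbf I$. The state solves
$$\operatorname{div}\mathbf T(\mathbf u,p)=0,\quad \operatorname{div}\mathbf u=0\ \text{ in }\Omega,\qquad \mathbf u|_{\Gamma_d}=\mathbf u_d,\quad \mathbf u|_\Gamma=0,\quad \mathbf T(\mathbf u,p)\nu|_{\Gamma_{\rm out}}=0, \tag{1.1}$$
where $\mathbf u_d\not\equiv0$ is the trace of an $H^1$ field. Let $I[\Omega]$ be either functional considered in [11]: the drag $-\int_\Gamma\mathbf T(\mathbf u,p)\nu\cdot\mathbf e$ in a unit direction $\mathbf e$, or the dissipation $2\int_\Omega|\mathbf E(\mathbf u)|^2$. The cost is
$$J[\Omega]=I[\Omega]+\varepsilon|\Gamma|+\Lambda(|\Omega|),\qquad \varepsilon\ge0,\quad \Lambda\in C^1(\mathbb R). \tag{1.2}$$
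The last term accommodates a Lagrange multiplier or a penalty for the area. On smooth curves the shape derivative is $\delta J[\Omega;\mathbf v]=\int_\Gamma g\,\mathbf v\cdot\nu$, with $g$ given in (2.4). A Lipschitz shape is *stationary* if $\delta J[\Omega;\mathbf v]=0$ for all $\mathbf v\in C_c^\infty(D)^2$.

**Exact SQP algorithm.** Fix $\rho>0$, $\bar\mu>0$ and $0<\vartheta<1$. For a field $\mathbf v$ on $\Gamma$ let
$$|\mathbf v|_\Gamma=\max\Big\{\sup_{x\ne y}\frac{|\mathbf v(x)-\mathbf v(y)|}{|x-y|},\ \frac{\|\mathbf v\|_\infty}{\operatorname{dist}(\Gamma,\partial D)}\Big\}.$$
If $\mathbf v$ is $C^1$ and $\mu|\mathbf v|_\Gamma\le\vartheta$, then $X+\mu\mathbf v$ is again a curve. Starting from $X_0\in\mathcal C^\infty$, repeat:

1. Solve $-\rho\,\partial_s^2V_k+V_k=-g_k$ on $\Gamma_k$ and set $\mathbf v_k=V_k\nu_k$.
2. Choose $0<\mu_k\le m_k:=\min\{\bar\mu,\vartheta/|\mathbf v_k|_{\Gamma_k}\}$.
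3. Set $X_{k+1}=X_k+\mu_k\mathbf v_k$.

We call the resulting sequence a *run*. All its curves are smooth. This is ∞-`SQP` with the metric and the normal velocity of [11], Section 4.2. The bound $m_k$ is our continuous counterpart of the safeguard `GEOSTEP`, which prevents nodes from crossing.

**Line search.** Fix $b>1$ and $0<c<1$, and let $\varphi(\mu)$ be the cost of $X_k+\mu\mathbf v_k$. The step $\mu_k$ is *acceptable* if
$$b\mu_k\ge m_k\qquad\text{or}\qquad \varphi'(\mu')\ge c\,\varphi'(0)\ \text{ for some }\mu'\in(0,b\mu_k]. \tag{1.3}$$
This only excludes needlessly short steps. It holds for $\mu_k=m_k$, for exact minimization on $[0,m_k]$, and for Wolfe steps. By the mean value theorem it holds for Armijo backtracking from $m_k$. It also holds whenever a trial step in $(\mu_k,b\mu_k]$ fails to improve on $\mu_k$, as in the module `LINESEARCH` of [11] with trial steps capped by $m_k$. A *line search run* is a run whose steps are all acceptable.

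**Main results.** A run *stalls* if

- $\sum_k\mu_k<\infty$ and $\liminf_k\|V_k\|_{L^2(\Gamma_k)}>0$;
- $X_k$ converges uniformly, and the image of the limit bounds a Lipschitz shape that is not stationary.

We compare curves through $d(X,\tilde X)=\|X-\tilde X\|_\infty+\|\theta-\tilde\theta\|_\infty$, using the closest lifts of the angles.

**Theorem 1.1** (one derivative per iteration). *Let $N\ge0$ and $\delta>0$. There is a set $\mathcal O_{N,\delta}\subset\mathcal C^\infty$, open and dense for the $C^{N+1}$ topology, with the following property. Every run that starts in $\mathcal O_{N,\delta}$ and whose first $N$ steps are acceptable stalls, and*
$$\sum_{k\ge N}\mu_k\le\delta,\qquad \sup_{k\ge N}d(X_k,X_N)\le\delta. \tag{1.4}$$
*If all its steps are acceptable, then $\|\kappa_k\|_\infty\to\infty$. For small $\delta$, no set with this property is dense for the $C^{N+2}$ topology.*

For $N=0$ there is no line search hypothesis, so no choice of steps $\mu_k\le m_k$ avoids stalling.

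**Corollary 1.2** (generic stalling). *There is an open and dense subset of $\mathcal C^\infty$, for the $C^\infty$ topology, from which every line search run stalls with $\|\kappa_k\|_\infty\to\infty$.*

In particular, no smooth minimizer attracts a $C^\infty$ neighborhood of itself, however nondegenerate it is. Since the set is open and dense, the analytic initial curves that stall are also dense.

The proof examines auxiliary curves that are rough at a prescribed order of differentiation. Each step lowers that order by exactly one. Once the tangent itself is rough, nearby points are on a collision course that the algorithm cannot alter. This last condition is open, so it also traps smooth curves.

**Prior work.** Loss of regularity under normal displacement is a familiar difficulty and a standard reason to smooth shape gradients [10]. Schulz [15] notes that such an update can produce kinks if the step is not small, and Paganini and Sturm [12] design weakly normal fields for Newton methods. Several updates are compared numerically in [14], and [6] traces mesh breakdown to discretization effects. Deckelnick, Herbert and Hinze [4] prove that shape derivatives tend to zero along a different function space method, $W^{1,\infty}$ steepest descent, for semilinear elliptic problems. We know of no earlier proof that a Laplace–Beltrami line search method generically converges to nonstationary shapes.

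The ingredients have precedents. Convergence to nonstationary points under step restrictions is known as jamming [18]. The crossing of normals is the classical source of corners in moving fronts [16], and growing oscillations under iterated tangential displacement are studied in [9]. Lemma 3.3 is a free boundary regularity statement in the spirit of [8], and its proof uses Dyn'kin's pseudoanalytic extension [5].

**Outline.** Section 2 collects the shape calculus. Section 3 follows rough curves through one step, and Section 4 constructs the trap. The main results are proved in Section 5. Section 6 treats the vector gradient, and Section 7 discusses the scope of the results.

## 2. Shape calculus

### 2.1. Adjoint equation and shape derivative

For the drag, let $(\mathbf z,q)$ solve (1.1) with Dirichlet values $0$ on $\Gamma_d$ and $-\mathbf e$ on $\Gamma$. For the dissipation, set $(\mathbf z,q)=(\mathbf u,p)$. In both cases
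$$I[\Omega]=\int_\Omega 2\mathbf E(\mathbf u):\mathbf E(\mathbf z)-p\operatorname{div}\mathbf z-q\operatorname{div}\mathbf u , \tag{2.1}$$
which defines $I$ on Lipschitz shapes. We denote the vorticities by $\omega_u,\omega_z$.

We use the Schauder theory for the Stokes system [1, 3, 7]. If $X\in C^{n+1,\alpha}$ with $n\ge0$ and $0<\alpha<1$, then $\nabla\mathbf u,p,\nabla\mathbf z,q$ are $C^{n,\alpha}$ up to $\Gamma$. The bounds are uniform for curves that are bounded in $C^{n+1,\alpha}$ and $C^1$-close to a fixed curve.

Let $\mathbb W$ be the space of Lipschitz fields with compact support in $D$, normed by the Lipschitz constant. Put $\Omega_{\mathbf w}=(\mathrm{id}+\mathbf w)\Omega$ and $\mathcal J(\mathbf w)=J[\Omega_{\mathbf w}]$. The next lemma is standard; compare [2] and [11], Sections 5 and 6.

**Lemma 2.1** (shape derivative). *Let $X\in\mathcal C^1$. On a ball about $0$ in $\mathbb W$, the pulled back pairs $(\mathbf u,p)$ and $(\mathbf z,q)$ depend smoothly on $\mathbf w$ in $H^1\times L^2$, the derivative $\mathcal J'$ is uniformly continuous, and*
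$$\delta J[\Omega_{\mathbf w};\mathbf v]=\mathcal J'(\mathbf w)[\mathbf v\circ(\mathrm{id}+\mathbf w)]. \tag{2.2}$$
*Moreover $\delta I[\Omega;\mathbf v]=\int_\Omega\mathbf S(\mathbf u,\mathbf z):\nabla\mathbf v$, where*
$$\mathbf S(\mathbf u,\mathbf z)=2\big(\mathbf E(\mathbf u):\mathbf E(\mathbf z)\big)\mathbf I-\nabla\mathbf u^{T}\mathbf T(\mathbf z,q)-\nabla\mathbf z^{T}\mathbf T(\mathbf u,p).$$
*If $X\in C^{1,1/3}$, then*
$$\int_\Omega\mathbf S(\mathbf u,\mathbf z):\nabla\mathbf v=-\int_\Gamma\omega_u\omega_z\,\mathbf v\cdot\nu\qquad\forall\,\mathbf v\in\mathbb W, \tag{2.3}$$
*and likewise for the pairs $(\mathbf u,\mathbf u)$ and $(\mathbf z,\mathbf z)$.*

*Proof.* After pulling back to $\Omega$, the Stokes form has coefficients that are rational in $\nabla\mathbf w$, and it defines an isomorphism at $\mathbf w=0$. On a small ball, the solutions and $I$ are therefore smooth with bounded second derivatives. So are the length $\int_\Gamma|\tau+\partial_s\mathbf w|$ and the area $\int_\Omega\det(\mathbf I+\nabla\mathbf w)$. Composing deformations gives (2.2).

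The derivatives of the pulled back velocities vanish on $\Gamma\cup\Gamma_d$. They are thus test functions, and only the coefficients contribute to the derivative of (2.1). This gives $\mathbf S$.

The Stokes equations imply $\operatorname{div}\mathbf S=0$. On $\Gamma$ the velocities are constant and divergence free, so $\nabla\mathbf u=\omega_u\,\tau\otimes\nu$ and $\nabla\mathbf z=\omega_z\,\tau\otimes\nu$. Hence $\mathbf S\nu=-\omega_u\omega_z\nu$, and (2.3) follows. □

For $X\in C^{1,1/3}$ we obtain
$$\delta J[\Omega;\mathbf v]=\int_\Gamma\varepsilon\,\tau\cdot\partial_s\mathbf v+\gamma\,\mathbf v\cdot\nu,\qquad \gamma:=\Lambda'(|\Omega|)-\omega_u\omega_z,\qquad g:=\varepsilon\kappa+\gamma . \tag{2.4}$$
Here $\kappa=\partial_s\theta$ belongs to $H^{-1}(\Gamma)$. The equation $-\rho\,\partial_s^2V+V=-g$ therefore defines $V=V(X)\in H^1(\Gamma)$ for these curves too.

### 2.2. The search direction

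The distance $d$ gives no pointwise control of the speed $\ell$, which may degenerate along a run. The following estimates do not need such control.

**Lemma 2.2** (continuity). *Let $X\in\mathcal C^1$, and let $X_j$ be $C^{1,1/3}$ curves with $d(X_j,X)\to0$.*

*(a) For large $j$ we have $\Omega_j=\Omega_{\mathbf w_j}$, where $\mathbf w_j\to0$ in $\mathbb W$ with supports in a fixed compact subset of $D$. The norms $\|\gamma_j\|_{L^1(\Gamma_j)}$ are bounded.*

*(b) If $X\in C^{1,1/3}$, then $V(X_j)\to V(X)$ uniformly on $\mathbb T$, and $\|\partial_sV(X_j)\|_\infty$ is bounded.*

*(c) For $n\ge1$, the map $V:\mathcal C^{n+1}\to C^{n+1}(\mathbb T)$ is well defined and continuous.*

*Proof.* (a) Partition $\mathbb T$ into intervals on which $\theta$ oscillates by at most a small $\eta$. For large $j$, any arc of $X_j$ or $X$ within one such interval has length between its chord and its chord divided by $\cos2\eta$. The chords converge uniformly and $\eta$ is arbitrary, so the arclength functions converge uniformly. The constant speed parametrizations $Y_j(\sigma)$, $\sigma\in\mathbb T$, therefore converge in $C^1$ to that of $X$, denoted $Y$. A Lipschitz extension of $Y_j\circ Y^{-1}-\mathrm{id}$, multiplied by a fixed cutoff, gives $\mathbf w_j$.

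By Lemma 2.1, the left side of (2.3) converges for each fixed smooth $\mathbf v$ and each of the three pairs. Choose $\mathbf v$ with $\mathbf v\cdot\nu\ge1$ on $\Gamma$. Then $\mathbf v\cdot\nu_j\ge\frac12$ for large $j$. The pairs $(\mathbf u_j,\mathbf u_j)$ and $(\mathbf z_j,\mathbf z_j)$ now bound both vorticities in $L^2(\Gamma_j)$, and hence $\gamma_j$ in $L^1$.

(b) Given $f\in C(\mathbb T)$, approximate $f\nu$ uniformly by a smooth field in (2.3). Together with the $L^1$ bound, this shows that $\gamma_j\circ Y_j\to\gamma\circ Y$ weakly as measures. With $a_j=2\pi/|\Gamma_j|$, the equation for $V_j$ in the variable $\sigma$ reads
$$\big(\rho a_j^2V_j'-\varepsilon a_j(\theta_j+\sigma)\big)'=V_j+\gamma_j-\varepsilon a_j . \tag{2.5}$$
The functions $\theta_j+\sigma$ are periodic and converge uniformly. Testing with $V_j$ bounds $V_j$ in $H^1$. The expression in parentheses is then bounded in $L^2$, and its derivative is bounded in $L^1$. Hence $V_j'$ is bounded in $L^\infty$. The Arzelà–Ascoli theorem and uniqueness for the limit equation give uniform convergence in $\sigma$, and therefore in $t$.

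(c) Schauder theory bounds $\gamma$ in $C^{n-1,1/2}$, locally uniformly on $\mathcal C^{n+1}$. By the weak convergence just proved, $\gamma\in C^{n-1}$ depends continuously on $X$. The claim follows from
$$-\rho(V'/\ell)'+\ell V=-\varepsilon\theta'-\ell\gamma,$$
since the operator on the left is an isomorphism $C^{n+1}\to C^{n-1}$ that depends continuously on $\ell\in C^n$. □

### 2.3. The line search

The bound $m$ and condition (1.3) make sense for any smooth direction $\mathbf v$.

**Lemma 2.3** (lower bound for the step). *Each $X\in\mathcal C^1$ admits $r>0$ such that, for all $C_0,c_0>0$, there is $\mu_*>0$ with the following property. Let $\tilde X\in\mathcal C^\infty$ satisfy $d(\tilde X,X)\le r$, and let $\mathbf v$ be a smooth field on $\tilde\Gamma$ with*
$$\|\mathbf v\|_\infty+\|\partial_s\mathbf v\|_\infty\le C_0,\qquad \delta J[\tilde\Omega;\mathbf v]\le-c_0 .$$
*Then every acceptable step in the direction $\mathbf v$ is at least $\mu_*$.*

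*Proof.* For small $r$, Lemma 2.2(a) gives $\tilde\Omega=\Omega_{\mathbf w}$, where the norm of $\mathbf w$ is at most $\frac12$ and at most half the radius in Lemma 2.1. Arcs and chords of $\tilde\Gamma$ are then uniformly comparable, and $\tilde\Gamma$ stays away from $\partial D$. Thus $m$ is bounded below, and $\mathbf v\circ(\mathrm{id}+\mathbf w)$ extends from $\Gamma$ to some $\tilde{\mathbf v}\in\mathbb W$ of bounded norm.

For small $\mu$ we have $\varphi(\mu)=\mathcal J(\mathbf w+\mu\tilde{\mathbf v})$. Uniform continuity of $\mathcal J'$ gives a uniform $\mu_1>0$ such that $\varphi'(\mu)-\varphi'(0)<(1-c)c_0$ for $\mu\le\mu_1$. For such $\mu$ we get $\varphi'(\mu)<c\varphi'(0)$. An acceptable step is therefore at least $\min\{m,\mu_1\}/b$. □

For the normal direction $\mathbf v=V\nu$ we have
$$\partial_s\mathbf v=(\partial_sV)\nu+V\kappa\,\tau,\qquad \delta J[\Omega;\mathbf v]=-\int_\Gamma\rho|\partial_sV|^2+V^2 . \tag{2.6}$$
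In particular, $\mu|\mathbf v|_\Gamma\le\vartheta$ implies $\mu|V\kappa|\le\vartheta$.

## 3. Loss of one derivative per step

### 3.1. Rough curves

We call $f:\mathbb R\to\mathbb R$ *rough* if it is locally $C^{0,1/3}$ and, on every nontrivial interval, the quotients
$$\frac{f(t_2)-f(t_1)}{\sqrt{t_2-t_1}},\qquad t_1<t_2,$$
are unbounded both above and below. A curve is *$n$-rough* if $X\in C^{n+1,1/3}$ and $\theta^{(n)}$ is rough.

**Lemma 3.1** (composition). *Let $f$ be rough, and let $G(t,y)$ be $C^1$ near its graph. If $G_y(t,f(t))\ne0$ for a dense set of $t$, then $G(t,f(t))$ is rough.*

*Proof.* Hölder continuity is clear. Every interval has a subinterval over which the graph lies in a rectangle where $G_y$ has one sign and is bounded away from zero. There the increment of $G(t,f(t))$ equals $a\,(f(t_2)-f(t_1))+O(t_2-t_1)$, where $a$ is a value of $G_y$ in the rectangle. □

Let $X_+=X+W\nu$ with $|W\kappa|<1$. Then $X_+'=e^{i\theta}(\ell+W\theta'-iW')$, so
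$$\theta_+=\theta-\arctan\frac{W'}{\ell+W\theta'} . \tag{3.1}$$

**Lemma 3.2** (density). *The $N$-rough curves are dense in $\mathcal C^{N+1}$.*

*Proof.* The Weierstrass function $f(t)=\sum_{j\ge1}10^{-j}\cos(1000^jt)$ belongs to $C^{0,1/3}$. Consider its increment from $l\pi/1000^j$ to $(l+1)\pi/1000^j$, with $l\in\mathbb Z$. The $j$-th term contributes $2(-1)^{l+1}10^{-j}$, later terms contribute nothing, and earlier ones contribute at most $\pi10^{-j}/99$ in modulus. Since the square root of the interval length is $\sqrt\pi\,10^{-3j/2}$, the function $f$ is rough.

Let $X$ be smooth, let $F$ be periodic with $F^{(N+1)}=f$, and take $W=\eta F$ with $\eta>0$ small. Differentiating (3.1) $N$ times gives $\theta_+^{(N)}=G(t,f(t))$. Here $G$ is $C^1$, because $F,\dots,F^{(N)}$ are. On the graph,
$$G_y=-\eta\,(\ell+W\theta')/|X_+'|^2\ne0 .$$
So $X_+$ is $N$-rough, and $X_+\to X$ in $C^{N+1}$ as $\eta\to0$. □

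### 3.2. Nondegeneracy

Where $V$ is constant, (3.1) leaves the angle unchanged. We must exclude this on rough curves. When $\varepsilon=0$, that requires a regularity result.

**Lemma 3.3** (constant vorticity product). *Let $X\in C^{n+1,1/3}$ with $n\ge0$. If $\omega_u\omega_z$ equals a constant $\lambda$ on an arc of $\Gamma$, then some subarc is of class $C^{n+1,2/3}$.*

*Proof.* If $\lambda=0$, shrink the arc so that one of the two vorticities vanishes on it identically.

By the Kellogg–Warschawski theorem ([13], Thms. 3.5 and 3.6), the Riemann map onto a $C^{n+1,1/3}$ Jordan domain is $C^{n+1,1/3}$ up to the boundary, with nonvanishing derivative. Apply it to a subdomain of $\Omega$ adjacent to the arc. We obtain a conformal map $\Phi$ with these properties from a half disc $\{|\xi|<1,\ y=\operatorname{Im}\xi>0\}$ into $\Omega$, which sends the diameter into the arc. All estimates below are local near $\xi=0$.

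*Step 1: an almost holomorphic function.* Take either velocity, subtract its constant value on $\Gamma$, and let $\psi$ be a local stream function. Then $\omega=\Delta\psi$ is harmonic. On the arc $\nabla\psi=0$, so $D^2\psi=\omega\,\nu\otimes\nu$. With $\zeta=x_1+ix_2$, the function $Q=4\partial_\zeta^2\psi$ satisfies $\partial_{\bar\zeta}Q=\partial_\zeta\omega$, and $Q=\omega\bar\nu^2$ on the arc. Set
$$F=(Q\circ\Phi)\,\Phi',\qquad H=\partial_\xi(\omega\circ\Phi).$$
Then $H$ is holomorphic. Since $\bar\nu^2=-\overline{\Phi'}/\Phi'$ on the diameter,
$$\partial_{\bar\xi}F=\overline{\Phi'}H\quad(y>0),\qquad F=-(\omega\circ\Phi)\overline{\Phi'}\quad(y=0). \tag{3.2}$$
Interior estimates for Hölder continuous harmonic functions give $|H|+|\Phi^{(n+2)}|\le Cy^{-2/3}$. Define
$$\tilde F=F+H\sum_{j=1}^{n+1}\overline{\Phi^{(j)}}\,\frac{(2iy)^j}{j!}.$$
The added term is $O(y^{1/3})$, so $\tilde F$ is continuous up to $y=0$ and has the same boundary values as $F$. Because $\partial_{\bar\xi}(2iy)=-1$, the derivative of the sum telescopes:
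$$\partial_{\bar\xi}\tilde F=H\,\overline{\Phi^{(n+2)}}\,\frac{(2iy)^{n+1}}{(n+1)!}=O(y^{n-1/3}). \tag{3.3}$$

*Step 2: $\lambda\neq0$.* Let $P=\tilde F_u\tilde F_z$ for $y\ge0$, and $P(\xi)=\lambda\big(\overline{\Phi'(\bar\xi)}\big)^2$ for $y\le0$. By (3.2), $P$ is continuous on a small disc $B$. Its distributional derivative $\partial_{\bar\xi}P$ is therefore a function $h$, which vanishes for $y<0$ and is $O(y^{n-1/3})$ for $y>0$. Thus $P$ differs from $\pi^{-1}\int_Bh(\eta)(\xi-\eta)^{-1}dA(\eta)$ by a function holomorphic in $B$.

For $y<0$, differentiate $n+1$ times and integrate first in $\operatorname{Re}\eta$. This yields
$$|P^{(n+1)}(\xi)|\le C+C\int_0^\infty\frac{t^{n-1/3}}{(t+|y|)^{n+1}}\,dt\le C|y|^{-1/3}.$$
Integration along vertical and horizontal segments shows that $P^{(n)}$ is $C^{0,2/3}$ up to the real axis from below. Since $\lambda\ne0$ and $\Phi'\ne0$, the restriction of $\Phi$ to the axis is $C^{n+1,2/3}$ near $0$.

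*Step 3: $\lambda=0$.* Use the velocity whose vorticity vanishes on the arc. By reflection, $H$ extends holomorphically across the axis.

Suppose $H\equiv0$. Then $\omega\circ\Phi=0$, and $F$ is holomorphic with zero boundary values, so $D^2\psi=0$. By analyticity the velocity is constant in $\Omega$. This contradicts its boundary values on $\Gamma$ and $\Gamma_d$.

Hence $H\ne0$ near some real point. There $\overline\Phi-F/H$ is holomorphic for $y>0$ by (3.2), and it is continuous up to the axis, where it equals $\overline\Phi$. By Morera's theorem it continues $\overline{\Phi(\bar\xi)}$ across the axis. The corresponding subarc is analytic. □

**Lemma 3.4** (nondegeneracy). *If $X$ is $n$-rough, $n\ge0$, then $V(X)$ is constant on no interval, and $\Omega$ is not stationary.*

*Proof.* By Schauder theory, $\gamma\in C^n$. If $V$ is constant on an interval, then so is $g=\varepsilon\partial_s\theta+\gamma$. If $\Omega$ is stationary, then (2.4) gives $\varepsilon\partial_s\tau=\gamma\nu$ in distributions.

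For $\varepsilon>0$, either identity makes $\theta$ of class $C^{n+1}$ on an interval. For $\varepsilon=0$, either identity makes $\omega_u\omega_z$ constant on an arc, and Lemma 3.3 gives $\theta\in C^{n,2/3}$ on an interval. Both conclusions contradict the roughness of $\theta^{(n)}$. □

**Proposition 3.5** (one step). *Let $X$ be $n$-rough with $n\ge1$, let $V=V(X)$, and let $\mu>0$ satisfy $\mu|V\nu|_\Gamma\le\vartheta$. Then $X_+=X+\mu V\nu$ is $(n-1)$-rough.*

*Proof.* Lemma 2.2(c) gives $V\in C^{n+1}$, so $X_+$ is a curve of class $C^{n,1/3}$. By (3.1), $\theta_+$ is a smooth function of $\theta'$ and of the $C^n$ functions $\theta,\ell,V,V'$. Differentiating $n-1$ times gives $\theta_+^{(n-1)}=G(t,\theta^{(n)}(t))$. Every other derivative that occurs is $C^1$, so $G$ is $C^1$ near the graph. On the graph,
$$G_y=\frac{\mu^2VV'}{|X_+'|^2}. \tag{3.4}$$
If $VV'$ vanished on an interval, $V$ would be constant there. By Lemma 3.4, the coefficient (3.4) is nonzero on a dense set, and Lemma 3.1 applies. □

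## 4. A trap near curves with rough tangent

**Proposition 4.1** (trap). *Let $X^*$ be $0$-rough and $\delta>0$. There is a $C^1$ neighborhood of $X^*$ such that every run starting in it stalls and satisfies*
$$\sum_k\mu_k\le\delta,\qquad \sup_kd(X_k,X^*)\le\delta .$$
*If all its steps are acceptable, then $\|\kappa_k\|_\infty\to\infty$.*

*Proof. Step 1: the neighborhood.* By Lemma 3.4 there are a compact interval $K$, a sign $\chi=\pm1$ and $c_0>0$ such that $\chi V(X^*)\ge2c_0$ on $K$ and $\operatorname{osc}_K\theta^*\le\frac14$. By Lemma 2.2(b) there is $M\ge1$ such that, for all small $r\le\delta$, every smooth curve with $d(X,X^*)\le r$ satisfies
$$\chi V\ge c_0\ \text{ on }K,\qquad \operatorname{osc}_K\theta\le\tfrac12,\qquad \|V\|_\infty+\frac{\|\partial_sV\|_\infty}{1-\vartheta}\le M. \tag{4.1}$$
If $X_k$ is such a curve, then (3.1) and $\mu_k|V_k\kappa_k|\le\vartheta$ give
$$d(X_{k+1},X_k)\le M\mu_k. \tag{4.2}$$

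For $t_1<t_2$ in $K$, put
$$\alpha=\chi\big(\theta(t_1)-\theta(t_2)\big),\qquad L=|X(t_2)-X(t_1)|.$$
Since $\theta^*$ is rough and continuous and $X^*$ is Lipschitz, we can fix $t_1,t_2$ so that $X^*$ satisfies
$$0<\alpha<r,\qquad L<\frac{c_0\alpha^2}{48M}. \tag{4.3}$$
These inequalities and $d(X,X^*)<r/2$ define a $C^1$ neighborhood of $X^*$. Let a run start there. From now on $\alpha$ and $L$ refer to $X_0$. Note that $\alpha\le\frac12$.

*Step 2: two points approach each other.* Let $\bar\theta=\frac12(\theta_0(t_1)+\theta_0(t_2))$ and $\mathbf a=e^{i\bar\theta}$, and set
$$L_k=\big(X_k(t_2)-X_k(t_1)\big)\cdot\mathbf a,\qquad T_k=\sum_{j<k}\mu_j .$$
We prove by induction that $T_k\le\alpha/(4M)$. This is clear for $k=0$, so assume it for some $k$.

By (4.2), we have $d(X_j,X_0)\le\alpha/4$ for all $j\le k$, and (4.1) holds for these curves. In particular $|\theta_j-\bar\theta|<\pi/3$ on $K$. Integrating $X_j'\cdot\mathbf a$ gives
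$$L_j\ge\tfrac12|X_j(t_2)-X_j(t_1)|>0. \tag{4.4}$$
Both $\chi(\theta_j(t_1)-\bar\theta)$ and $\chi(\bar\theta-\theta_j(t_2))$ lie in $[\alpha/4,3\alpha/4]$. Since $\nu_j\cdot\mathbf a=\sin(\theta_j-\bar\theta)$, we get
$$L_j-L_{j+1}\ge2c_0\mu_j\sin\frac\alpha4\ge\frac{c_0\alpha}{4}\mu_j\qquad(j\le k). \tag{4.5}$$
Summing over $j<k$, and using $L_0\le L$ and $L_k>0$, yields $T_k\le4L/(c_0\alpha)$.

The restriction $\mu_k\le m_k$ and (4.4) give
$$L_k-L_{k+1}\le\vartheta\,|X_k(t_2)-X_k(t_1)|\le2L_k\le2L .$$
By (4.5), $\mu_k\le8L/(c_0\alpha)$. Hence (4.3) gives
$$T_{k+1}\le\frac{12L}{c_0\alpha}<\frac{\alpha}{4M},$$
which completes the induction. Consequently $\sum\mu_k\le\delta$ and $d(X_k,X^*)\le r$ for all $k$. By (4.2), $X_k$ converges uniformly.

*Step 3: the limit.* For small $r$, the arcs $X_k(K)$ have length bounded below. So (4.1) gives $\inf_k\|V_k\|_{L^2(\Gamma_k)}>0$.

By Lemma 2.2(a), $\Omega_k=\Omega^*_{\mathbf w_k}$, where the $\mathbf w_k$ have a common compact support and norms at most $\eta(r)$, with $\eta(r)\to0$ as $r\to0$. A subsequence converges uniformly to some $\mathbf w_\infty\in\mathbb W$ with the same bound. The limit shape is therefore $\Omega_\infty=\Omega^*_{\mathbf w_\infty}$, which is Lipschitz for small $r$.

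By Lemma 3.4, there is $\mathbf v_*\in C_c^\infty(D)^2$ with $\delta J[\Omega^*;\mathbf v_*]\ne0$. As $\mathbf w\to0$ in $\mathbb W$, we have $\mathbf v_*\circ(\mathrm{id}+\mathbf w)\to\mathbf v_*$ in $\mathbb W$. If $r$ was chosen small enough, (2.2) gives $\delta J[\Omega_\infty;\mathbf v_*]\neq0$. The run stalls.

*Step 4: the curvature.* We may also take $r$ below the radius of Lemma 2.3 for $X^*$. Suppose that all steps are acceptable and that $\|\kappa_k\|_\infty$ is bounded along a subsequence. By (2.6), (4.1) and Step 3, that lemma bounds $\mu_k$ from below along the subsequence. This contradicts $\sum\mu_k<\infty$. □

## 5. Generic stalling

The steps of a run need not depend continuously on its initial curve. Compactness is enough.

**Lemma 5.1** (limits of runs). *Let $X^*_0$ be $N$-rough. Consider runs $(X_k^j)_k$ whose first $N$ steps are acceptable, with $X_0^j\to X_0^*$ in $C^{N+1}$. Along a subsequence, $\mu_k^j\to\mu_k^*>0$ for every $k<N$, and $X_N^j$ converges in $C^1$ to a $0$-rough curve.*

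*Proof.* Suppose that $k<N$ and that $X_k^j\to X_k^*$ in $C^{N+1-k}$, with $X_k^*$ being $(N-k)$-rough. Since $N+1-k\ge2$, the curvatures are bounded. By Lemmas 2.2(c) and 3.4, $V_k^j\to V_k^*\not\equiv0$ in $C^{N+1-k}$. Lemma 2.3 and (2.6) bound $\mu_k^j$ from below for large $j$. Along a subsequence, $\mu_k^j\to\mu_k^*\in(0,\bar\mu]$.

The inequalities that define $\mu|\mathbf v|_\Gamma\le\vartheta$ pass to the limit pointwise. By Proposition 3.5, the curve $X_{k+1}^*=X_k^*+\mu_k^*V_k^*\nu_k^*$ is $(N-k-1)$-rough. Moreover $X_{k+1}^j\to X_{k+1}^*$ in $C^{N-k}$. Induction on $k$ finishes the proof. □

*Proof of Theorem 1.1.* Let $X_0^*$ be $N$-rough. We claim that all smooth curves in some open $C^{N+1}$ ball about $X_0^*$ have the stated property. Otherwise there are runs as in Lemma 5.1, each of which violates the conclusion. Along a subsequence, $X_N^j$ converges in $C^1$ to a $0$-rough curve. Apply Proposition 4.1 to that curve, with $\delta/2$ in place of $\delta$. For large $j$ it applies to $(X_k^j)_{k\ge N}$ and gives the conclusion, a contradiction.

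By Lemma 3.2, the union of these balls is open and dense in $\mathcal C^{N+1}$. Let $\mathcal O_{N,\delta}$ consist of its smooth elements.

For optimality, fix an $(N+1)$-rough curve. Lemma 5.1, with $N+1$ in place of $N$, shows by contradiction that it has a $C^{N+2}$ neighborhood in which all line search runs satisfy $\mu_N\ge\mu_*$, for some $\mu_*>0$. This neighborhood contains smooth curves. If $\delta<\mu_*$, then (1.4) fails for all their line search runs. □

*Proof of Corollary 1.2.* The set $\bigcup_N\mathcal O_{N,1}$ is open in $\mathcal C^\infty$. Every nonempty open subset of $\mathcal C^\infty$ contains the smooth curves of a $C^{N+1}$ ball for some $N$, and so meets $\mathcal O_{N,1}$. □

## 6. Smoothing the vector gradient

The algorithm first smooths $g$ and then multiplies by $\nu$. Reversing the order gives the Sobolev gradient familiar from active contours [17]:
$$-\rho\,\partial_s^2\mathbf v_k+\mathbf v_k=-g_k\nu_k . \tag{6.1}$$
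We keep the functional, the step restriction and the line search.

**Proposition 6.1** (no trap for the vector gradient). *Use (6.1) in step 1 of the algorithm. Suppose that all steps are acceptable and satisfy $\varphi(\mu_k)\le\varphi(0)+c'\mu_k\varphi'(0)$ for a fixed $c'>0$. Then every nonstationary $X\in\mathcal C^1$ has a $d$-neighborhood that each such run visits only finitely often. In particular, every accumulation point of the run in $\mathcal C^1$ is stationary.*

*Proof.* Equation (6.1) reads $\partial_s(\rho\,\partial_s\mathbf v+\varepsilon\tau)=\mathbf v+\gamma\nu$. Near $X$, Lemma 2.2(a) bounds $\gamma$ in $L^1$. The argument following (2.5) then bounds $\|\mathbf v\|_\infty+\|\partial_s\mathbf v\|_\infty$, independently of the curvature.

Let $A[\cdot,\cdot]$ be the bilinear form of (6.1), and choose $\mathbf v_*\in C_c^\infty(D)^2$ with $\delta J[\Omega;\mathbf v_*]\ne0$. For smooth $\tilde X$ near $X$, (2.2) keeps $A[\mathbf v,\mathbf v_*]=-\delta J[\tilde\Omega;\mathbf v_*]$ away from zero, while $A[\mathbf v_*,\mathbf v_*]$ is bounded. By the Cauchy–Schwarz inequality,
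$$\delta J[\tilde\Omega;\mathbf v]=-A[\mathbf v,\mathbf v]\le-c_0<0 .$$
Lemma 2.3 bounds the step from below, so each visit lowers $J$ by a fixed amount. Since $J$ is nonincreasing along the run and bounded near $X$, there are only finitely many visits. □

## 7. Conclusions and further comments

- With normal updates and the step restriction of Section 1, ∞-`SQP` admits no convergence theorem on any nonempty $C^\infty$-open set of initial curves. Its curvature can blow up at a nonstationary shape without any discretization error. We do not claim that the limit has an actual corner.

- The quantity $\mu_k\|V_k\|_{H^1(\Gamma_k)}^2$, which up to norm equivalence sets the tolerance in [11], tends to zero along the stalled runs constructed here. It therefore does not certify stationarity.

- Suppose that a discretization reproduces, in the fine mesh limit, each fixed iterate of a run satisfying (1.4). Then the number of further iterations it needs to move a distance $2\delta$ from $\Gamma_N$ tends to infinity under refinement. We do not prove that `ASQP` has this consistency property. It includes a mesh modification that rounds kinks, and our results give a reason for such smoothing that is independent of resolution.

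- The results concern closed planar curves, with the area entering through $\Lambda$. They do not cover the exact volume projection of [11], Section 4.6, the by-pass geometry with fixed endpoints, or three dimensions.

## References

[1] S. Agmon, A. Douglis and L. Nirenberg, Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II. *Comm. Pure Appl. Math.* **17** (1964) 35–92.

[2] J.A. Bello, E. Fernández-Cara, J. Lemoine and J. Simon, The differentiability of the drag with respect to the variations of a Lipschitz domain in a Navier–Stokes flow. *SIAM J. Control Optim.* **35** (1997) 626–640.

[3] J. Choi and H. Dong, Gradient estimates for Stokes systems in domains. *Dyn. Partial Differ. Equ.* **16** (2019) 1–24.

[4] K. Deckelnick, P.J. Herbert and M. Hinze, Global convergence of $W^{1,\infty}$-steepest descent for PDE constrained shape optimisation with semilinear elliptic equations in function space. arXiv:2603.02812 (2026).

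[5] E.M. Dyn'kin, The pseudoanalytic extension. *J. Anal. Math.* **60** (1993) 45–70.

[6] T. Etling, R. Herzog, E. Loayza and G. Wachsmuth, First and second order shape optimization based on restricted mesh deformations. arXiv:1810.10313 (2018).

[7] M. Giaquinta and G. Modica, Non linear systems of the type of the stationary Navier–Stokes system. *J. Reine Angew. Math.* **330** (1982) 173–214.

[8] D. Kinderlehrer and L. Nirenberg, Regularity in free boundary problems. *Ann. Scuola Norm. Sup. Pisa Cl. Sci.* **4** (1977) 373–391.

[9] M. Levi and S. Tabachnikov, On bicycle tire tracks geometry, hatchet planimeter, Menzin's conjecture, and oscillation of unicycle tracks. *Experiment. Math.* **18** (2009) 173–186.

[10] B. Mohammadi and O. Pironneau, *Applied Shape Optimization for Fluids*. Oxford University Press, Oxford (2001).

[11] P. Morin, R.H. Nochetto, M.S. Pauletti and M. Verani, Adaptive finite element method for shape optimization. *ESAIM: COCV* **18** (2012) 1122–1149.

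[12] A. Paganini and K. Sturm, Weakly-normal basis vector fields in RKHS with an application to shape Newton methods. arXiv:1705.08463 (2017).

[13] Ch. Pommerenke, *Boundary Behaviour of Conformal Maps*. Springer-Verlag, Berlin (1992).

[14] L. Radtke, G. Bletsos, N. Kühl, T. Suchan, T. Rung, A. Düster and K. Welker, Parameter-free shape optimization: various shape updates for engineering applications. arXiv:2302.12100 (2023).

[15] V. Schulz, A Riemannian view on shape optimization. *Found. Comput. Math.* **14** (2014) 483–501.

[16] J.A. Sethian, Curvature and the evolution of fronts. *Comm. Math. Phys.* **101** (1985) 487–499.

[17] G. Sundaramoorthi, A. Yezzi and A.C. Mennucci, Sobolev active contours. *Int. J. Comput. Vis.* **73** (2007) 345–366.

[18] P. Wolfe, On the convergence of gradient methods under constraint. *IBM J. Res. Develop.* **16** (1972) 407–411.
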